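# Logarithmic Divergence of the Viscosity Alternating CQ Algorithm with One Nonexpansive Map

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Zhu and Tan made the alternating CQ algorithm for the split equality problem strongly convergent by attaching a contraction to each of its two blocks. We replace the first contraction by a nonexpansive map with a fixed point. The second block $v_n$ can then be unbounded, although it keeps its contraction. Let $T_n$ be the sum of the first $n$ viscosity weights. For each $\varepsilon>0$ we construct one linear problem, with an infinite-dimensional first block, $v_n\in\mathbb R^2$ and a unit anchor, on which $\limsup\|v_n\|/\log T_n\ge 1/(4\pi)-\varepsilon$ for all the weights and step sizes that they allow. Conversely, $\|v_n\|=O(\log T_n)$ on every consistent problem if the step size is constant and the weights decrease slowly, for example as $(n+2)^{-a}$ with $0<a<1$. For still slower weights, such as $1/\log(n+3)$, the upper bound matches the constant $1/(4\pi)$.

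**Keywords:** split equality problem; alternating CQ algorithm; viscosity method; lower bound; Fejér polynomial

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2,\mathcal H_3$ be real Hilbert spaces, let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be nonempty, closed and convex, and let $A:\mathcal H_1\to\mathcal H_3$ and $B:\mathcal H_2\to\mathcal H_3$ be bounded and linear. The split equality problem (SEP) asks for a point of
$$\Omega=\{(u,v)\in C\times Q:\ Au=Bv\}.$$
For $B=I$ it is the split feasibility problem of Censor and Elfving [1], which Byrne's CQ algorithm [2] solves.

Moudafi [3] gave a weakly convergent alternating CQ algorithm for the SEP. To obtain strong convergence, He, Zhu and Tan [4] introduced the iteration
$$\begin{cases}u_{n+1}=P_C\big(t_nf_1(u_n)+\alpha_n(u_n-\rho_nA^*(Au_n-Bv_n))\big),\\ v_{n+1}=P_Q\big(t_nf_2(v_n)+\alpha_n(v_n+\rho_nB^*(Au_{n+1}-Bv_n))\big),\end{cases}\tag{1}$$
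where $t_n=1-\alpha_n$. We call the parameters *admissible* if they satisfy the conditions of [4]:

- $t_n\in(0,1)$, $t_n\to0$ and $T_n:=\sum_{k<n}t_k\to\infty$;
- $\{\rho_n\}$ is non-increasing, has a positive limit, and $\rho_0\max\{\|A\|^2,\|B\|^2\}<1$.

Theorem 1 of [4] concerns constant maps $f_1,f_2$. Corollary 1 of [4] states strong convergence for contractions with separate coefficients $c_1,c_2<1$.

The two coefficients suggest that each contraction might control its own block. Suppose that $f_1$ is only nonexpansive and $f_2$ has coefficient $c<1$, and put $G(u,v)=(u-f_1(u),\,v-f_2(v))$. A viscosity method [5] aims at a solution of
$$x\in\Omega,\qquad \langle Gx,y-x\rangle\ge0\quad\text{for all }y\in\Omega.\tag{2}$$
All solutions of (2) have the same second component $v$. If $(u^*,v^*)\in\Omega$ and $f_1(u^*)=u^*$, then testing (2) with this point gives
$$\|v-v^*\|\le R:=\frac{\|v^*-f_2(v^*)\|}{1-c}.\tag{3}$$
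One may therefore expect $\{v_n\}$ to converge, or at least to stay bounded.

We show that it need not stay bounded, and that no choice of admissible parameters prevents this. Along a subsequence, $\|v_n\|$ can grow almost like $\frac{R}{4\pi}\log T_n$ (Theorem 1). Unboundedness occurs even when $\Omega$ is a single point (Corollary 1). For a constant step and slowly decreasing weights, the logarithmic order is exact, and for very slowly decreasing weights so is the constant (Theorem 2). The usual estimate of the distance to a solution gives only $O(\sqrt{T_n})$.

Li, Tan and Zhou [6] also use one contraction per block, with both coefficients below $1/\sqrt2$. Nonexpansive viscosity maps appear in the hierarchical fixed point methods of [7,8]. In [8], a condition of the type $\|x_{n+1}-x_n\|=o(t_n)$ is assumed, whereas Theorem 2 derives it for (1), with a rate. Recent results on related bilevel methods [9,10] obtain weak convergence under growth conditions or conditions of Attouch–Czarnecki type. Our upper bound needs neither. We know of no earlier logarithmic growth bound, lower or upper, for such methods.

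The example adapts Fejér's polynomials from the theory of divergent Fourier series [11]. The factor $1/\pi$ is the one in Landau's bound for partial sums of bounded power series [12], and the norm on the first block follows the idea of the de Branges–Rovnyak model [13]. The upper bound compares interpolated trajectories in the manner of [14] and ends with a frequency splitting of Brezis–Gallouët type [15].

Section 2 collects four lemmas. Section 3 gives the example and the upper bound, and Section 4 concludes.

## 2. Preliminaries

We use the inequality $\langle x-P_Cx,\,y-P_Cx\rangle\le0$ for $y\in C$. If $f_1$ is nonexpansive and $f_2$ is a $c$-contraction, then for $x=(u,v)$ and $\tilde x=(\tilde u,\tilde v)$,
$$\langle Gx-G\tilde x,x-\tilde x\rangle\ge\max\left\{\tfrac12\|Gx-G\tilde x\|^2,\ (1-c)\|v-\tilde v\|^2\right\}.\tag{4}$$
The $k$-th Fourier coefficient of a function $F$ on the unit circle is written $\hat F(k)$.

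**Lemma 1** ([16]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-s_n)a_n+o(s_n)+b_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$, $b_n\ge0$ and $\sum b_n<\infty$. Then $a_n\to0$.*

**Lemma 2.** *For $N\ge2$ let*
$$F_N(z)=\frac{z^{2N}}{\pi}\Big(\frac{1+z}2\Big)^{2N}\sum_{k=1}^N\Big(\frac1k-\frac1N\Big)(z^{-k}-z^k).$$

1. *The exponents of $F_N$ lie in $[N,5N]$, and $\sum_k|\hat F_N(k)|\le\log N$. Moreover, $F_N(1)=0$ and $|F_N(e^{i\omega})|\le\cos^{2N}(\omega/2)$.*
2. *If an integer-valued random variable $J$ has $|\mathbb EJ-3N|\le\sqrt N$ and variance at most $4N$, then*
$$\sum_k\hat F_N(k)\,\mathbb P(J\ge k)\ge\frac{\log N}{2\pi}-1.$$

**Proof.** The sum $\sum_{k\le N}(1-k/N)\sin(k\omega)/k$ is a Fejér mean of the function $(\pi-\omega)/2$ on $(0,2\pi)$, so its modulus is at most $\pi/2$. This gives the last claim of part 1. The others follow from the formula.

Let $J'$ be binomial with parameters $(2N,\frac12)$ and independent of $J$, and put $W=J-2N-J'$. The sum in part 2 equals
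$$\frac1\pi\,\mathbb E\sum_{k=1}^N\Big(\frac1k-\frac1N\Big)\mathbf 1_{\{-k\le W<k\}}\ \ge\ \frac1\pi\,\mathbb E\Big(\log\frac N{|W|+1}-1\Big).$$
Since $\mathbb EW^2\le N+4N+N/2$, we have $\mathbb E|W|+1\le4\sqrt N$. Jensen's inequality completes the proof. □

**Lemma 3.** *Take admissible parameters with $\rho_0<1$. Let $c\in[0,1)$, $\theta\in(0,1)$, $\kappa=(1-c)\theta^2$ and $\gamma_n=\alpha_n\rho_n$. Given real numbers $a_n$ and $b$, define $y_0=z_0=0$ and*
$$\begin{aligned}y_{n+1}&=y_n+\kappa t_n(a_n-y_n)+\theta^2\gamma_n(z_n-y_n),\\ z_{n+1}&=z_n+(1-c)t_n(b-z_n)+\gamma_n(y_{n+1}-z_n).\end{aligned}\tag{5}$$

1. *Both $y_n$ and $z_n$ lie in the convex hull of $0,b,a_0,\dots,a_{n-1}$.*
2. *If $a_n\equiv a$, then $y_n$ and $z_n$ tend to $(a+b)/2$.*
3. *Let $b=0$ and $0\le a\le H$. Suppose $|a_k|\le H$ for $k<n$, and $a_k\ge a$ for $m\le k<n$. Then $z_n\ge a\bar z_n-2He^{-\kappa(T_n-T_m)}$, where $\bar z_n\to\frac12$ is the solution for $a_k\equiv1$, $b=0$.*

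**Proof.** Since $t_n+\gamma_n\le1$, both updates are convex combinations. This proves part 1.

For part 2, subtract $(a+b)/2$ from all the variables, so that $a+b=0$. By boundedness,
$$y_{n+1}-z_{n+1}=(1-\gamma_n)(1-\theta^2\gamma_n)(y_n-z_n)+O(t_n).$$
Hence $y_n-z_n\to0$ and $y_{n+1}-y_n\to0$. The quantity $r_n=(\theta^{-2}-\rho_n)y_n+z_n$ satisfies
$$r_{n+1}-r_n=-(1-c)t_n(y_n+z_n)-t_n\rho_n(y_{n+1}-y_n)+(\rho_n-\rho_{n+1})y_{n+1}.$$
Here $y_n+z_n=2r_n/(\theta^{-2}+1-\lim\rho_k)+o(1)$, and the last term is absolutely summable. Lemma 1 gives $|r_n|\to0$, which proves part 2.

For part 3, consider the solution with inputs $a_k-a$. At time $m$ both components are at least $-2H$. From then on the inputs are nonnegative, so a common lower bound $-r\le 0$ at time $k$ gives the lower bound $-(1-\kappa t_k)r$ at time $k+1$. The claim follows by linearity. □

**Lemma 4.** *For large $T$, let $Z_T$ be a compactly supported Lipschitz function from $\mathbb R$ to a Hilbert space. Suppose that $\|Z_T\|_{L^2}^2=O(T)$, that $\|Z_T'\|_{L^2}^2=O(T^{-1/2})$, and that*
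$$\|Z_T(\cdot+h)-Z_T\|_{L^2}^2\le(\Gamma+o(1))h+O(h^{3/2}T^{-1/2})$$
*uniformly for $\sqrt T\le h\le T/4$. Then $\sup_\tau\|Z_T(\tau)\|\le\big(\frac{\sqrt\Gamma}{2\pi}+o(1)\big)\log T$.*

**Proof.** Write $Z=Z_T$ and $\hat Z(\omega)=\int Z(\tau)e^{-i\omega\tau}d\tau$. Since $\int_0^\infty|e^{i\omega h}-1|^2h^{-2}dh=\pi|\omega|$, Plancherel's theorem gives
$$\int|\omega|\,\|\hat Z(\omega)\|^2d\omega=2\int_0^\infty\|Z(\cdot+h)-Z\|_{L^2}^2\frac{dh}{h^2}\le(\Gamma+o(1))\log T.$$
The ranges $h<\sqrt T$ and $h>T/4$ contribute $O(1)$ here, by the bounds on $Z'$ and $Z$ respectively.

Now use $\|Z(\tau)\|\le\frac1{2\pi}\int\|\hat Z\|$ and the Cauchy–Schwarz inequality. On the band $T^{-1}\le|\omega|\le T^{-1/2}$ we have $\int d\omega/|\omega|=\log T$, so the band contributes at most $(\sqrt\Gamma+o(1))\log T$ to $\int\|\hat Z\|$. Lower frequencies contribute $O(T^{-1/2}\|Z\|_{L^2})=O(1)$, and higher ones contribute $O(T^{1/4}\|Z'\|_{L^2})=O(1)$. □

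## 3. Main Results

We begin with the example. It is chosen before the parameters.

**Theorem 1.** *Let $c\in[0,1)$ and $\varepsilon>0$. Take $\mathcal H_2=\mathcal H_3=Q=\mathbb R^2$, $B=I$ and $f_2(v)=cv+(1-c)(1,0)$. There are a separable Hilbert space $\mathcal H_1=C$, an operator $A$ with $\|A\|\le\frac12$, and a linear nonexpansive map $f_1$ with the following property. For all admissible parameters, the sequence (1) started at the origin satisfies*
$$\limsup_{n\to\infty}\frac{\|v_n\|}{\log T_n}\ge\frac1{4\pi}-\varepsilon .$$

Here the origin lies in $\Omega$ and $f_1(0)=0$, so $R=1$ in (3).

**Proof.** Fix $\theta\in(0,\frac12]$, and put $\kappa=(1-c)\theta^2$ and $\sigma=\sqrt{2\kappa-\kappa^2}$.

*Step 1: a bounded function with large partial sums.* Choose integers $N_1\ge6$ and $N_{j+1}\ge N_j^{j+1}$ so that every partial sum of $\sum_j|F_{N_j}|$ is less than $1+\theta$ on the unit circle. This is possible by induction and Lemma 2. Indeed, the current partial sum is continuous and is less than $\theta$ on an arc about $1$. On that arc $|F_N|\le1$, and off it $F_N\to0$ uniformly. Put
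$$F=(1+2\theta)^{-1}\sum_jF_{N_j}.$$
Then $\|F\|_\infty<1$, and by dominated convergence the Fourier coefficients of $F$ can be computed term by term.

*Step 2: the problem.* For $U=(U_1,U_2,\dots)\in\ell^2$ define
$$\lambda(U)=\sum_{k\ge1}\hat F(k)U_k,\qquad \|U\|_*^2=\sum_{j\ge1}U_j^2-\sum_{j\ge1}\Big(\sum_{k\ge1}\hat F(k)U_{j+k}\Big)^2.$$
By Parseval's identity the subtracted sum is at most $\|F\|_\infty^2\sum U_j^2$. Thus $\|\cdot\|_*$ is an equivalent Hilbert norm on $\ell^2$. Writing $(a,U)=(a,U_1,U_2,\dots)$, we have
$$\|(a,U)\|_*^2+\lambda(U)^2=a^2+\|U\|_*^2.\tag{6}$$
Let $\mathcal H_1=\mathbb R\oplus(\ell^2,\|\cdot\|_*)\oplus\mathbb R$, and define
$$A(p,U,q)=\theta(p,q),\qquad f_1(p,U,q)=\big((1-\kappa)p,\ (\sigma p,U),\ (1-\kappa)q+\sigma\lambda(U)\big).$$
Since $(1-\kappa)^2+\sigma^2=1$, the square of the last component is at most $q^2+\lambda(U)^2$. Together with (6), this shows that $f_1$ is nonexpansive.

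Now fix admissible parameters, and write $u_n=(p_n,U^n,q_n)$ and $v_n=(v_{n,1},v_{n,2})$. Iteration (1) splits into three parts:

- $(\theta p_n,v_{n,1})$ solves (5) with $a_n=0$ and $b=1$;
- $U^{n+1}=(1-t_n)U^n+t_n(\sigma p_n,U^n)$;
- $(\theta q_n,v_{n,2})$ solves (5) with $a_n=\theta\sigma\lambda(U^n)/\kappa$ and $b=0$.

Put $\zeta=\sigma/(2\theta)$. Lemma 3 applied to the first part gives $0\le\sigma p_n\le2\zeta$ and $\sigma p_n\to\zeta$.

*Step 3: the middle part.* Let $\xi_0,\xi_1,\dots$ be independent Bernoulli variables with $\mathbb P(\xi_l=1)=t_l$, and let $J_n=\sum_{l<n}\xi_l$. Then $J_n$ has mean $T_n$ and variance at most $T_n$. By induction,
$$U_k^n=\sum_{l<n}\sigma p_l\cdot t_l\,\mathbb P(\xi_{l+1}+\dots+\xi_{n-1}=k-1).$$
The weight of $\sigma p_l$ is the probability that the $k$-th success, counted backward from $n-1$, occurs at $l$. So the weights sum to $\mathbb P(J_n\ge k)$.

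For fixed $l$ the weight tends to zero uniformly in $k$. Indeed, Fourier inversion bounds it by
$$\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{l<r<n}\big(1-2t_r(1-t_r)(1-\cos\omega)\big)^{1/2}d\omega,$$
and $\sum t_r(1-t_r)=\infty$. Using Markov's inequality and $\sigma p_l\to\zeta$, we obtain
$$0\le U_k^n\le2\zeta\min\{1,T_n/k\},\qquad \sup_k|U_k^n-\zeta\,\mathbb P(J_n\ge k)|\to0.\tag{7}$$

*Step 4: the last part.* Let $N=N_j$ with $j\to\infty$. Let $m$ and $n$ be the first indices with $T_m\ge3N-\sqrt N$ and $T_n\ge3N$. For $l<n$, split $\lambda(U^l)$ according to the polynomials $F_{N_r}$. By Lemma 2 and (7), those with $r\ne j$ contribute at most
$$2\zeta\sum_{r<j}\log N_r+6\zeta N\sum_{r>j}\frac{\log N_r}{N_r}=o(\log N)$$
in absolute value, and $F_N$ contributes $O(\log N)$. For $m\le l<n$, part 2 of Lemma 2 applies to $J_l$. Hence, uniformly for these $l$,
$$\lambda(U^l)\ge\Big(\frac{\zeta}{2\pi(1+2\theta)}-o(1)\Big)\log N.$$
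We have $\theta\sigma\zeta/\kappa=1-\kappa/2$ and $T_n-T_m\ge\sqrt N-1$. Part 3 of Lemma 3, with $H=O(\log N)$, now yields
$$v_{n,2}\ge\Big(\frac{1-\kappa/2}{4\pi(1+2\theta)}-o(1)\Big)\log N.$$
Since $\log T_n\sim\log N$, the theorem follows by taking $\theta$ small. □

**Remark 1.** Replacing $f_1$ by $c_1f_1$ with $0\le c_1<1$ puts the example under the hypotheses of [4]. Each $v_n$ is continuous in $c_1$. Hence, for fixed admissible parameters, $\sup_n\|v_n\|\to\infty$ as $c_1\uparrow1$, although the bound (3) stays equal to $1$.

In Theorem 1, problem (2) has no solution, since a solution would have $U_k=\zeta$ for all $k$. Solvability of (2) does not restore boundedness, as we show next.

**Corollary 1.** *There are an SEP with $C=\mathcal H_1$, $Q=\mathcal H_2$ and $\Omega=\{(0,0)\}$, and a linear nonexpansive $f_1$, with the following property. For any admissible parameters there is a dense $G_\delta$ set of anchors $b\in\mathcal H_2$ for which iteration (1), with $f_2\equiv b$ and started at the origin, has $\sup_n\|v_n\|=\infty$.*

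**Proof.** Take the example with $c=0$ and $\varepsilon<1/(4\pi)$. For $j\ge1$ put $A_ju=(Au,u/(j+1))$ and $B_jv=(v,0)$. Form the Hilbert direct sum of these problems, with $f_1$ acting on every summand. The resulting operators $\tilde A,\tilde B$ satisfy $\|\tilde A\|<1=\|\tilde B\|$, and the only solution is the origin.

The map $\Lambda_n:b\mapsto v_n$ is bounded and linear. Place the anchor $(1,0)$ in the $j$-th summand. The iteration there differs from that of Theorem 1 only in that $A^*A$ becomes $A^*A+(j+1)^{-2}I$. Letting $j\to\infty$ with $n$ fixed shows that $\|\Lambda_n\|$ is at least the norm of $v_n$ in Theorem 1. Thus $\sup_n\|\Lambda_n\|=\infty$, and the Banach–Steinhaus theorem applies. □

We turn to the upper bound, in which the sets are arbitrary and the maps may be nonlinear.

**Theorem 2.** *Let $(u^*,v^*)\in\Omega$, let $f_1:\mathcal H_1\to\mathcal H_1$ be nonexpansive with a fixed point $\bar u$, and let $f_2:\mathcal H_2\to\mathcal H_2$ be a $c$-contraction. Take admissible parameters with $\rho_n\equiv\rho$, with $\{t_n\}$ non-increasing, and with*
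$$\ell:=\limsup_{n\to\infty}T_n\Big(\frac1{t_n}-\frac1{t_{n-1}}\Big)<\infty.\tag{8}$$
*Then every sequence $x_n=(u_n,v_n)$ generated by (1) satisfies*
$$\|x_{n+1}-x_n\|=O(t_nT_n^{-1/4}),\qquad\|v_n\|=O(\log T_n).$$
*If $\ell=0$, then*
$$\limsup_{n\to\infty}\frac{\|v_n\|}{\log T_n}\le\frac1{4\pi}\left(\frac{\|v^*-f_2(v^*)\|^2}{(1-c)^2}+\frac{2\|u^*-\bar u\|^2}{1-c}\right)^{1/2}.\tag{9}$$

For $t_n=(n+2)^{-a}$ with $0<a<1$ we have $\ell=a/(1-a)$, and for $t_n=1/\log(n+3)$ we have $\ell=0$. When $\bar u=u^*$, the right side of (9) is $R/(4\pi)$. By Theorem 1, this constant is best possible for every $c$ and every choice of parameters as above with $\ell=0$.

**Proof.** Translate so that $(u^*,v^*)=0$. Replace $A,B$ by $\sqrt\rho A,\sqrt\rho B$, so that $\rho=1$ and $\mu:=1-\max\{\|A\|^2,\|B\|^2\}>0$. The letter $K$ denotes constants that may depend on the data, the parameters and $x_0$. Superscripts $u,v$ denote the components of a vector in $\mathcal H_1\times\mathcal H_2$.

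As in [3,4], we use norms adapted to the alternating order. Put
$$M_n(u,v)=(u-\alpha_nA^*Au,\,v),\qquad |x|_n^2=\langle M_nx,x\rangle,\qquad|x|^2=\|x\|^2-\|Ax^u\|^2.$$
Then $\mu\|x\|^2\le|x|^2\le|x|_{n+1}^2\le|x|_n^2\le\|x\|^2$. Also put $L(u,v)=Au-Bv$, $\phi(x)=\frac12\|Lx\|^2$, and
$$\beta_n=\frac{\alpha_n}{t_n},\quad w_n=\frac{x_{n+1}-x_n}{t_n},\quad g_n=Gx_n,\quad\phi_n=\phi(x_n),\quad s_n=Au_{n+1}-Bv_n.$$
By (8), $0\le\beta_n-\beta_{n-1}\le K/T_n$. The two projection inequalities say that
$$\nu_n:=-(M_nw_n+g_n+\beta_nL^*s_n)\quad\text{satisfies}\quad\langle\nu_n,y-x_{n+1}\rangle\le0\quad(y\in C\times Q).\tag{10}$$
We have $\langle s,Lx-Ly\rangle\ge\phi(x)-\phi(y)-\frac12\|s-Lx\|^2$ and $s_n-Lx_{n+1}=t_nBw_n^v$. Hence, for $y\in C\times Q$,
$$\langle M_nw_n+g_n,\,x_{n+1}-y\rangle+\beta_n(\phi_{n+1}-\phi(y))\le\tfrac{1-\mu}2\,t_n|w_n|_n^2.\tag{11}$$

*Step 1: growth of the whole iterate.* Put
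$$\Pi=\frac{\|\bar u\|^2}2+\frac{\|f_2(0)\|^2}{4(1-c)},\qquad D(x)=\langle Gx,x\rangle+\Pi.$$
Apply (4) to each block separately, comparing $u$ with $\bar u$ and $v$ with $0$. This gives
$$D(u,v)\ge\tfrac12\big(\|u-f_1(u)\|-\|\bar u\|\big)^2+(1-c)\Big(\|v\|-\frac{\|f_2(0)\|}{2(1-c)}\Big)^2.\tag{12}$$
In particular, $D\ge0$ and $\|g_n\|^2+\|v_n\|^2\le K(1+D(x_n))$. Take $y=0$ in (11), multiply by $t_n$, and apply Young's inequality to $t_n^2\langle g_n,w_n\rangle$:
$$\tfrac12|x_{n+1}|_{n+1}^2-\tfrac12|x_n|_n^2+t_nD(x_n)+\alpha_n\phi_{n+1}\le\Pi t_n+\frac{t_n^2}{2\mu^2}\|g_n\|^2.$$
For large $n$ the last term is at most $\frac12t_nD(x_n)+Kt_n^2$. Summation gives
$$|x_n|^2\le(2\Pi+o(1))T_n,\qquad\sum_{k\le n}\big(\phi_k+t_k\|v_k\|^2\big)=O(T_n).\tag{13}$$
Splitting into dyadic ranges of $T_k$ then gives $\sum_{T_k\ge S}\phi_k/T_k^2\le K/S$ for $S\ge1$.

*Step 2: the velocity is almost non-increasing.* For $n\ge1$ put
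$$e_n=\langle\nu_n-\nu_{n-1},w_n\rangle,\qquad d_n=\langle g_{n+1}-g_n,w_n\rangle.$$
By (10) and (4),
$$0\le\langle\nu_n,w_n\rangle\le e_n,\qquad d_n\ge\max\Big\{\frac{\|g_{n+1}-g_n\|^2}{2t_n},\ (1-c)t_n\|w_n^v\|^2\Big\}.\tag{14}$$
In this step $\Delta$ denotes the value at $n$ minus the value at $n-1$. Since $s_n=Lx_n+t_nAw_n^u$ and $s_{n-1}=Lx_n+t_{n-1}Bw_{n-1}^v$,
$$\Delta(\beta s)=(\Delta\beta)Lx_n+\alpha_{n-1}(Lw_n+B\Delta w^v)+(\Delta\alpha)Aw_n^u.$$
Expanding and using Young's inequality, we get
$$\begin{aligned}\langle\Delta(Mw),w_n\rangle&\ge\tfrac12\big(|w_n|_n^2-|w_{n-1}|_{n-1}^2+|\Delta w|^2\big)-\Delta\alpha\,\|w_n\|^2,\\ \langle\Delta g,w_n\rangle&\ge(1-t_{n-1}/\mu^2)\,d_{n-1}-\tfrac\mu2|\Delta w|^2,\\ \langle\Delta(\beta s),Lw_n\rangle&\ge-\tfrac{1-\mu}2|\Delta w|^2-(\Delta\beta)^2\phi_n/\alpha_{n-1}-2\Delta\alpha\,\|w_n\|^2.\end{aligned}$$
The three left sides add up to $-e_n$. So, for large $n$,
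$$|w_n|_n^2-|w_{n-1}|_{n-1}^2+e_n+d_{n-1}\le K\phi_n/T_n^2+K(\alpha_n-\alpha_{n-1})|w_n|_n^2.$$
Sum from $m+1$ to $n$. The last terms total at most $Kt_m\max_{m<k\le n}|w_k|_k^2$, which can be absorbed when $m$ is large. Thus, for large $m$,
$$\sup_{n\ge m}\|w_n\|^2+\sum_{k\ge m}(e_{k+1}+d_k)\le K\big(\|w_m\|^2+1/T_m\big).\tag{15}$$
In particular, $\{w_n\}$ is bounded and $\sum e_n<\infty$.

*Step 3: comparison with a shifted trajectory.* Let $X$ be the piecewise linear curve with $X(T_n)=x_n$. Let $V=X^v$ and $E(S)=\sum_{T_k\le S}t_k^2\|w_k\|^2$. Fix $\eta\in(0,1)$. We claim that there are constants $\Pi_\eta,K_\eta$ such that, for all large $h$ and all $S\ge\eta h$,
$$\tfrac12|X(S+h)-X(S)|^2+(1-\eta)(1-c)\int_{\eta h}^S\|V(\tau+h)-V(\tau)\|^2d\tau\le\Pi_\eta h+K_\eta E(S+h).\tag{16}$$
We also claim that $\Pi_\eta=(\sqrt{1+\eta}+\sqrt\eta)^2\,\Pi+\eta$ is allowed when $\ell=0$.

Let $\tau\ge\eta h$, with $\tau\in(T_n,T_{n+1})$ and $\tau+h\in(T_m,T_{m+1})$. Put $\delta=X(\tau+h)-X(\tau)$ and $r=t_n\|w_n\|+t_m\|w_m\|$. By (10) and (14),
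$$\langle\nu_n,\delta\rangle\le\langle\nu_n,x_{n+1}-X(\tau)\rangle\le t_ne_n.$$
In the same way, $-\langle\nu_m,\delta\rangle\le t_me_m$.

Next we bound from below the three terms of $\langle\nu_n-\nu_m,\delta\rangle$. We use $A\delta^u=L\delta+B\delta^v$ for the first. For the second we use $\|\delta-(x_m-x_n)\|\le r$ and the two bounds in (4), with weights $\eta/2$ and $1-\eta/2$. For the third we use $\|s_n-LX(\tau)\|\le t_n\|w_n\|$ and its analogue at $m$. The results are
$$\begin{aligned}\langle M_mw_m-M_nw_n,\delta\rangle&\ge\tfrac12\tfrac d{d\tau}|\delta|^2-r\big(\|L\delta\|+\|\delta^v\|\big),\\ \langle g_m-g_n,\delta\rangle&\ge(1-\tfrac\eta2)(1-c)\big(\|\delta^v\|^2-2r\|\delta^v\|\big)-r^2/\eta,\\ \langle\beta_ms_m-\beta_ns_n,L\delta\rangle&\ge\beta_m\|L\delta\|^2-\big((\beta_m-\beta_n)\|LX(\tau)\|+\|w_n\|+\|w_m\|\big)\|L\delta\|.\end{aligned}$$
Add these and apply Young's inequality, noting that $1/\beta_m\le Kt_m\le Kt_n$:
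$$\begin{aligned}\tfrac12\tfrac d{d\tau}|\delta|^2+(1-\eta)(1-c)\|\delta^v\|^2\le{}&t_ne_n+t_me_m+K_\eta\big(t_n\|w_n\|^2+t_m\|w_m\|^2\big)\\&+(\beta_m/\beta_n-1)^2\beta_n\phi(X(\tau)).\end{aligned}$$
Integrate over $[\eta h,S]$. By (13), the initial value of $\frac12|\delta|^2$ is at most $(\sqrt{1+\eta}+\sqrt\eta)^2\,\Pi h+o(h)$. The terms in $e$ contribute $O(1)$, and those in $w$ contribute at most $2K_\eta E(S+h)$.

For the last term let $\ell_h=\sup_{T_k\ge\eta h}T_k(\beta_k-\beta_{k-1})$, which tends to $\ell$. For large $h$,
$$\log\frac{\beta_m}{\beta_n}\le\sum_{k=n+1}^m\frac{2\ell_ht_{k-1}}{T_k}\le\frac{4\ell_hh}\tau .$$
Since $h/\tau\le1/\eta$, it follows that $\beta_m/\beta_n-1\le K_\eta\ell_hh/\tau$. By convexity, $\int_{T_n}^{T_{n+1}}\beta_n\phi(X)\,d\tau\le\phi_n+\phi_{n+1}$. The dyadic bound after (13) shows that the last term contributes at most $K_\eta\ell_h^2h$. This proves both claims.

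*Step 4: decay of the velocity.* For a large index $j$ put
$$T=T_j,\qquad Y=1+\max_{k\le j}\sqrt{T_k}\,\|w_k\|^2.$$
Since $t_k\to0$, we have $E(T)\le o(\sqrt T)\,Y$. Let $h=\epsilon\sqrt T$, where $\epsilon\in(0,1)$ will be fixed below. The constants $K$ in this step do not depend on $\epsilon$.

By (15), $\sum_{T_k\ge T/2}d_k\le KY/\sqrt T$. The interval $[T/2,T]$ contains at least $T/(4h)$ non-overlapping intervals $[T_n,T_N]$ with lengths in $[h,h+1]$. On one of them, $\sum_{n\le k<N}d_k\le KhYT^{-3/2}$. For this interval, (14) and the Cauchy–Schwarz inequality give
$$\|g_k-g_n\|^2\le K\epsilon^2Y/\sqrt T\qquad(n\le k\le N).\tag{17}$$
Add (11) at index $n$ with $y=x_N$ to (11) at the indices $n<k<N$ with $y=x_k$. With all sums taken over $n<k<N$, we obtain
$$\begin{aligned}\tfrac12\sum t_k|w_k|_k^2\le{}&\langle M_nw_n,x_N-x_{n+1}\rangle-\sum t_k\langle g_k-g_n,w_k\rangle\\&-\sum(\beta_k-\beta_n)(\phi_{k+1}-\phi_k)+\tfrac12t_n|w_n|_n^2.\end{aligned}$$
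On this interval $\|w_k\|^2\le KY/\sqrt T$. We bound the four terms on the right in turn.

- By (16) with $\eta=\frac12$, we have $\|x_N-x_{n+1}\|^2\le K(h+E(T))$. So the first term is at most $K\sqrt Y+o(1)Y$.
- By (17), the second is at most $K\epsilon^2Y$.
- Summation by parts bounds the third by $\sum(\beta_k-\beta_{k-1})\phi_k$, which is at most $K$ by (13).
- The fourth is at most $K$.

By (15), $h\|w_j\|^2\le K\sum t_k|w_k|_k^2+K$. Therefore
$$\epsilon\sqrt{T_j}\,\|w_j\|^2\le K\sqrt Y+(K\epsilon^2+o(1))Y.$$
Fix $\epsilon$ with $K\epsilon\le\frac14$. Then $\sqrt{T_j}\|w_j\|^2\le(K/\epsilon)\sqrt Y+Y/2$ for all large $j$. At an index where the left side reaches a new maximum, it equals $Y-1$. Hence $Y$ is bounded. With (14) and (15), this gives
$$\|w_n\|^2=O(T_n^{-1/2}),\qquad E(S)=o(\sqrt S),\qquad\int_S^\infty\|V'\|^2d\tau=O(S^{-1/2}).\tag{18}$$
The first of these is the asserted bound on $\|x_{n+1}-x_n\|$.

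*Step 5: the pointwise bound.* Let $\chi$ be the tent function supported on $[T/2,3T/2]$ with $\chi(T)=1$, and let $Z_T=\chi V$. By (13) and the boundedness of $\{w_n\}$, we have $\int_0^{2T}\|V\|^2=O(T)$. So $\|Z_T\|_{L^2}^2=O(T)$, and (18) gives $\|Z_T'\|_{L^2}^2=O(T^{-1/2})$. For $\sqrt T\le h\le T/4$, write
$$Z_T(\tau+h)-Z_T(\tau)=\chi(\tau)\big(V(\tau+h)-V(\tau)\big)+\big(\chi(\tau+h)-\chi(\tau)\big)V(\tau+h).$$
By (16) and (18), the first term has squared $L^2$ norm at most $(\Gamma_\eta+o(1))h$, where
$$\Gamma_\eta=\frac{\Pi_\eta}{(1-\eta)(1-c)}.$$
The second has $L^2$ norm $O(h/\sqrt T)$. Lemma 4 with $T=T_n$ gives
$$\limsup_{n\to\infty}\frac{\|v_n\|}{\log T_n}\le\frac{\sqrt{\Gamma_\eta}}{2\pi}<\infty.$$
If $\ell=0$, then $\Gamma_\eta\to\Pi/(1-c)$ as $\eta\to0$, and (9) follows. □

For these parameters, the second block can fail to converge only if the first block is unbounded.

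**Corollary 2.** *Under the hypotheses of Theorem 2, suppose that $\{u_n\}$ is bounded, as it is when $C$ is bounded. Then every weak cluster point of $\{x_n\}$ solves (2), and $\{v_n\}$ converges strongly.*

**Proof.** We keep the notation of the preceding proof. Since $w_n\to0$, (11) gives, for each $y\in\Omega$,
$$\langle g_n,x_n-y\rangle+\beta_n\phi_{n+1}\le o(1)(1+\|x_n\|).$$
With $y=0$ and (12), this shows that $\{v_n\}$ is bounded. Consequently $\phi_n\to0$ and $\limsup\langle g_n,x_n-y\rangle\le0$.

Every weak cluster point $\bar x$ thus lies in $\Omega$. By monotonicity, it satisfies $\langle Gy,\bar x-y\rangle\le0$ for all $y\in\Omega$. Letting $y$ tend to $\bar x$ along segments gives (2). Fix one such $\bar x$. Since all weak cluster points lie in $\Omega$, we have $\liminf\langle G\bar x,x_n-\bar x\rangle\ge0$. By (4),
$$(1-c)\limsup\|v_n-\bar x^v\|^2\le\limsup\langle g_n-G\bar x,x_n-\bar x\rangle\le0.\qquad\square$$

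## 4. Conclusions

Corollary 1 of [4] does not extend to $c_1=1$, even if $f_1$ is linear, $f_2$ is constant, and one asks only that the second block be bounded. This holds for every admissible choice of parameters. For a constant step and non-increasing weights satisfying (8), the worst-case growth of that block has exact order $\log T_n$, and its normalized constant is $1/(4\pi)$ when $\ell=0$. We have not determined the best constant when $\ell>0$. The upper bound does not cover variable steps or the weights $1/(n+2)$.
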